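# Remote Estimation Games with Random Walk Processes: Stackelberg Equilibrium over All Causal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players track each other's random walks, and every sample discloses the sampler's own state. Dokme, Velicheti, Bastopcu and Başar found the Stackelberg equilibrium (SE) of this game when both players sample with constant probabilities. We allow all causal policies, including state-dependent ones. For both the hold estimator and the Bayes estimator, we prove that a strong SE always exists. The leader's equilibrium cost, possibly $-\infty$, is the decreasing limit of finite-dimensional programs, and it can be approached however the follower breaks ties. We determine when this cost is finite, except on one critical surface, and bound the approximation error when the privacy weight is below one. For history-dependent policies that ignore the states, we obtain an SE in closed form.

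## 1. Introduction

A defender that probes an attacker in a cyber-physical system usually exposes something about itself. The harm depends on timing. A probe gives away little when the attacker's picture of the defender is already accurate, and much when that picture is wrong. Each side therefore has a reason to base its sampling on its private state, and then its silence carries information too.

Without an opponent, the timing of updates is well studied. The age of information was introduced by Kaul et al. (2012) and is surveyed by Yates et al. (2021). Sampling of Wiener processes is treated by Nar and Başar (2014) and Sun et al. (2020), and sampling of random walks by Yun et al. (2018).

The closest work to ours is Dokme et al. (2024), whose game we adopt. Their Theorems 2 and 7 give the SE when each player samples with a fixed probability, independently over time. They note that the information structure permits richer policies, and do not analyze them. The recent timeliness game of Gundogan and Bastopcu (2026) is likewise restricted to memoryless sampling and to receivers that do not track beliefs.

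In repeated matrix games, a committed leader optimizes over the feasible outcomes that give the follower its security level (Zuo and Tang, 2015; Collina et al., 2022). We use this principle, together with review strategies in the manner of Radner (1985). Those results do not cover the present game, whose costs are unbounded and depend on paths that the opponent never sees. Zero-sum stopping games with private information are known to have a value for finite-state chains (Gensbittel and Grün, 2019) and for payoffs with an integrable supremum (De Angelis et al., 2022). Neither condition holds here.

Our main result, Theorem 11, removes the restriction on policies for all parameter values. It constructs an SE with leader-favorable tie-breaking and characterizes its cost by finite-dimensional programs. Theorem 7 gives a closed form when policies may use past actions but not states. Corollary 13 shows that state dependence can overturn the free-riding equilibrium of Dokme et al.

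Section 2 states the model, and Section 3 analyzes the errors between consecutive samples. Section 4 derives the equilibria. Section 5 gives examples, and Section 6 concludes.

## 2. System Model

Player $P_1$ is the leader and $P_2$ is the follower. The state of $P_i$ satisfies $x_i(0)=0$ and $x_i(t)=x_i(t-1)+w_i(t)$. All steps are independent. The step $w_i(t)$ equals $1$ or $-1$ with probability $\alpha_i\in(0,1/2)$ each, and equals $0$ otherwise.

In slot $t\ge1$, each $P_i$ sees $x_i(t)$, and the players simultaneously choose $u_i(t)\in\{0,1\}$. Actions are public. If either action is $1$, both current states become public. A *policy* $\eta_i$ chooses $u_i(t)$ as any measurable function of the public history, the player's own path, and a private random seed.

We treat two estimators $\hat x_i(t)$ of $x_i(t)$.

- The *hold estimator* is the last revealed value, as in Dokme et al. (2024).
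- The *Bayes estimator* is the conditional mean of $x_i(t)$ given the opponent's information at the end of slot $t$, under the policy pair actually used.

Results apply to both unless we say otherwise. Let $e_i=x_i-\hat x_i$, and let $-i$ denote the other player. For a privacy weight $\alpha\ge0$ and sampling costs $c_i>0$, player $P_i$ minimizes

$$J_i=\limsup_{T\to\infty}J_i^T,\qquad J_i^T=\frac1T\sum_{t=1}^T\mathbb E\big[e_{-i}(t)^2-\alpha e_i(t)^2+c_iu_i(t)\big].$$

The letter $C$ denotes positive constants that depend only on the parameters of the game. Since the characteristic function of a step has modulus at most $e^{-\omega^2/C}$ on $[-\pi,\pi]$, Fourier inversion gives

$$\max_x\mathbb P(x_i(n)=x)\le C/\sqrt n.\tag{1}$$

## 3. Average Estimation Error Analysis

A *cycle* runs from one sample to the next. Let $X_i(n)$ be the displacement of $x_i$ at age $n$ of a cycle. A *rule* $\tau_i\in\{1,2,\dots,\infty\}$ is a privately randomized stopping time of $X_i$. A pair of independent rules $\pi=(\tau_1,\tau_2)$ ends the cycle at $\tau=\tau_1\wedge\tau_2$. The pair has *horizon* $N$ if $\tau_1\le N$.

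Put

$$s_i(n)=\mathbb P(\tau_i>n),\qquad d_i(n)=\min_m\mathbb E[(X_i(n)-m)^2;\tau_i>n].$$

Here and below, $m$ ranges over $\{0\}$ for the hold estimator and over $\mathbb R$ for the Bayes estimator. Let $m_i(n)\in[-n,n]$ be a minimizer. For bounded $\tau$, define

$$L=\mathbb E\tau=\sum_{n\ge0}s_1(n)s_2(n),\qquad D_i=\sum_{n\ge0}s_{-i}(n)d_i(n),\qquad R_i=\mathbb P(\tau_i=\tau),$$

$$G_i=D_{-i}-\alpha D_i+c_iR_i,\qquad j(\pi)=(G_1,G_2)/L.$$

Let $\mathcal F_N\subset\mathbb R^2$ be the convex hull of the points $j(\pi)$ over pairs of horizon $N$. Up to age $N$, every rule is a mixture of finitely many deterministic rules, so $\mathcal F_N$ is compact.

These quantities depend only on the numbers $\mathbb P(X_i(n)=x,\tau_i>n)$. By induction on $n$, those numbers are unchanged if $P_i$ instead samples at $(n,x)$ with probability $\mathbb P(\tau_i=n\mid\tau_i\ge n,X_i(n)=x)$. Thus $O(N^2)$ probabilities describe a pair of horizon $N$, and no memory of the private path is needed to implement it.

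**Lemma 1.** Fix any policies and any public history $h$ of positive probability at which a cycle starts. Conditionally on $h$, the cycle is played by a pair of independent rules $\pi_h$. If its length is bounded, its expected costs are $G_i(\pi_h)$. Moreover,

$$\frac{(TJ_1^T+c_1,\;TJ_2^T)}{T+1}\in\mathcal F_{T+1}.\tag{2}$$

**Proof:** The event that a given public history occurs is the intersection of an event about $P_1$'s seed and path with an event about $P_2$'s seed and path. Hence the two players' private data are independent given any public history.

Let $\tau_i$ be the first age at which $P_i$ would sample after $h$ if its opponent stayed silent. This is a rule whose seed is $P_i$'s earlier private data. Conditional independence shows that the estimate of $X_i(n)$ on $\{\tau>n\}$ is $m_i(n)$. This gives the costs $G_i(\pi_h)$.

Now make the leader alone sample in slot $T+1$, which changes no earlier cost. Summing over the cycles up to that slot gives

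$$(TJ_1^T+c_1,TJ_2^T)=\sum_h\mathbb P(h)G(\pi_h),\qquad T+1=\sum_h\mathbb P(h)L(\pi_h).$$

This proves (2). ∎

The errors inside a cycle are hidden, but their expected sum can be read from the revealed endpoint. The next lemma adapts the identity $\mathbb E\int_0^\tau W^2dt=\mathbb EW(\tau)^4/6$, used for Wiener processes by Sun et al. (2020).

**Lemma 2.** For bounded $\tau$ and any deterministic sequence $m(\cdot)$, let

$$\Psi_i(m)=\frac{X_i(\tau)^4-X_i(\tau)^2}{12\alpha_i}-2X_i(\tau)\sum_{n<\tau}m(n)+\sum_{n<\tau}m(n)^2 .$$

Then $\mathbb E\Psi_i(m)=\mathbb E\sum_{n<\tau}(X_i(n)-m(n))^2$.

**Proof:** The function $\psi(x)=(x^4-x^2)/(12\alpha_i)$ satisfies $\mathbb E\psi(x+w_i)-\psi(x)=x^2$. Optional stopping gives $\mathbb E\psi(X_i(\tau))=\mathbb E\sum_{n<\tau}X_i(n)^2$. It also gives $\mathbb E[X_i(\tau);\tau>n]=\mathbb E[X_i(n);\tau>n]$. Expanding the square finishes the proof. ∎

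The next three lemmas control long cycles.

**Lemma 3.** For bounded $\tau$ and $i=1,2$, we have $D_i\le C\,\mathbb E\tau^2$ and $\mathbb E\tau^2\le C(L+D_i)$.

**Proof:** Lemma 2 gives $D_i\le C\,\mathbb EX_i(\tau)^4$. The quadratic variation of $X_i$ up to $\tau$ is at most $\tau$, so Burkholder's inequality gives the first bound.

Let $S(n)=\mathbb P(\tau>n)$ and $Q=\sum_n nS(n)$, so that $\mathbb E\tau^2=2Q+L$. For $n\ge\delta^{-2}$, apply (1) to the steps after age $\lfloor n/2\rfloor$. For every $m$,

$$\mathbb P(|X_i(n)-m|\le\delta\sqrt n,\ \tau>n)\le C_0\delta S(\lfloor n/2\rfloor).$$

Summing over $n\ge\delta^{-2}$ gives $D_i\ge\delta^2[Q-\delta^{-2}L-C_0\delta(4Q+L)]$. Take $\delta=1/(8C_0)$. ∎

**Lemma 4.** Write $Y=(L,R_1,R_2,D_1,D_2)$. For every pair $\pi$ of finite horizon and every integer $\kappa\ge1$, there are finitely many pairs $\pi^0,\pi^1,\dots$ and weights $\beta_l>0$ such that

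$$\Big\|Y(\pi)-\sum_l\beta_lY(\pi^l)\Big\|\le C\kappa^{-1/2}\,\mathbb E\tau^2 .$$

Their horizons $M_l$ are powers of two, with $M_0\le4^\kappa$ and $\sum_{l\ge1}\beta_lM_l^2\le2\cdot4^\kappa\,\mathbb E\tau^2$.

**Proof:** We first show that

$$\sum_{r\ge0}\mathbb E[\tau X_i(2^r)^2;\tau>2^r]\le C\,\mathbb E\tau^2.\tag{3}$$

Let $\zeta_0=X_i(1)$ and $\zeta_q=X_i(2^q)-X_i(2^{q-1})$ for $q\ge1$, and put $Z_q=2^{-q}\zeta_q^2$. Cauchy–Schwarz gives $X_i(2^r)^2\le C\sum_{q\le r}2^{(r-q)/2}\zeta_q^2$. Hence the left side of (3) is at most

$$C\,\mathbb E\sum_{q:\,2^q<\tau}\tau^{3/2}2^{q/2}Z_q\le C\,\mathbb E\sum_{q:\,2^q<\tau}\big(\tau^{7/4}2^{q/4}+4^qZ_q^7\big).$$

The last step separates the cases $Z_q\le(\tau/2^q)^{1/4}$ and $Z_q>(\tau/2^q)^{1/4}$. The first terms sum to at most $C\tau^2$. Also, $Z_q$ is independent of $\{\tau>2^{q-1}\}$, and $\mathbb EZ_q^7\le C$. So the second terms contribute at most $C\sum_q4^q\mathbb P(\tau>2^{q-1})\le C\,\mathbb E\tau^2$. This proves (3).

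Set $k_0=0$ and $k_l=2^{l\kappa+\omega}$ for $l\ge1$. By (3), some $\omega\in\{0,\dots,\kappa-1\}$ satisfies

$$\sum_{i=1}^2\sum_{l\ge1}\mathbb E[\tau X_i(k_l)^2;\tau>k_l]\le C\kappa^{-1}\mathbb E\tau^2.\tag{4}$$

Whenever $\beta_l=\mathbb P(\tau>k_l)$ is positive, define $\pi^l$ as follows. Condition on $\tau_1>k_l$ and $\tau_2>k_l$, and regard the paths up to $k_l$ as private seeds. Apply the rules $(\tau_1\wedge k_{l+1})-k_l$ and $\tau_2-k_l$ to the later increments. The horizon is $M_l=k_{l+1}$, and the stated bounds on $M_l$ follow by summing a geometric series.

Let $\tilde Y=\sum_l\beta_lY(\pi^l)$. Then $\tilde L=L$, $\tilde R_2=R_2$, and

$$0\le\tilde R_1-R_1\le\sum_{l\ge1}\mathbb P(\tau\ge k_l)\le2\cdot4^{-\kappa}\mathbb E\tau^2.$$

For the errors, use the seminorm $(\mathbb E\sum_{n<\tau}f(n)^2)^{1/2}$. In it, $\sqrt{D_i}$ is the distance from $X_i$ to the admissible deterministic sequences $m(\cdot)$. Likewise, $\tilde D_i^{1/2}$ is the distance from $X_i(n)-X_i(k(n))$ to those sequences, where $k(n)$ is the largest $k_l\le n$. By the triangle inequality and (4),

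$$\big(\tilde D_i^{1/2}-D_i^{1/2}\big)^2\le C\kappa^{-1}\mathbb E\tau^2.$$

Together with $D_i\le C\,\mathbb E\tau^2$, this completes the proof. ∎

A *Brownian pair* consists of privately randomized stopping times $\tau_i$ of two independent standard Brownian motions $W_i$, with $\tau=\tau_1\wedge\tau_2\le1$. Its errors are

$$D_i^W=\int_0^1\min_m\mathbb E[(W_i(t)-m)^2;\tau>t]\,dt.$$

The *normalized errors* of a pair of horizon $M$ are $D_i/M^2$. We let $M=\infty$ refer to Brownian pairs, with normalized errors $2\alpha_iD_i^W$.

**Lemma 5.** Let $B$ be a power of two, and let $M,M'\in\{B^2,2B^2,4B^2,\dots,\infty\}$. For every pair of horizon $M$, there is a pair of horizon $M'$ whose normalized errors differ from those of the first by at most $CB^{-1/2}$.

**Proof:** On $[0,1]$, let $U_i(t)=X_i(\lfloor Mt\rfloor)/\sqrt M$, or $U_i=\sqrt{2\alpha_i}\,W_i$ if $M=\infty$. Define $U_i'$ from $M'$ in the same way, and measure stopping times on this scale.

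We use the following result of Rio (2009). For centered i.i.d. variables with a finite fourth moment, the sum of $n$ terms divided by $\sqrt n$ is within $O(n^{-1/2})$ of the Gaussian of equal variance, in quadratic Wasserstein distance. Hence the increments of $U_i$ and $U_i'$ on each of $B$ equal subintervals can be coupled with mean square difference at most $C/B^2$.

After observing a segment of $U_i'$, player $P_i$ privately draws the matching segment of $U_i$ from this coupling. It samples at the end of the first segment in which its original rule has stopped. This defines independent rules with $0\le\tau'-\tau\le1/B$. The differences between coupled increments are independent and centered, and an incomplete segment has variance at most $C/B$. Therefore $\|U_i(t)-U_i'(t)\|_2\le CB^{-1/2}$ for all $t$.

Write $f(U,E)=\min_m\mathbb E[(U-m)^2;E]$. The triangle inequality gives

$$|f(U,E)-f(U',E)|\le\|U-U'\|_2(\|U\|_2+\|U'\|_2).$$

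If $E\subset E'$ and $p=\mathbb P(E'\setminus E)>0$, then also

$$0\le f(U,E')-f(U,E)\le4\|U\|_4^2\sqrt p.$$

To see this, take $m=0$ on $E'$ when $\mathbb P(E)\le p$. Otherwise take the minimizer for $E$, which satisfies $m^2\le\|U\|_4^2/\sqrt p$.

Apply both bounds with $E=\{\tau>t\}$ and $E'=\{\tau'>t\}$, and integrate over $t$. The fourth moments are uniformly bounded and $\int_0^1p(t)\,dt\le1/B$, so the claim follows. ∎

Let $\varrho$ be the least constant such that $D_1^W\le\varrho D_2^W$ for all Brownian pairs. It depends only on the estimator, and symmetry gives $\varrho\ge1$. It is finite, because Lemma 3 gives $D_1\le C(L+D_2)$ and Lemma 5 carries this bound to the Brownian limit. For the hold estimator,

$$5+2\sqrt6\le\varrho\le17+12\sqrt2.\tag{5}$$

Indeed, here $D_i^W=\mathbb EW_i(\tau)^4/6$. Davis (1976) showed that the best constant in $\mathbb EW(\tau)^4\le A\,\mathbb E\tau^2$ is $A=(3+\sqrt6)^2$. Taking $\tau_2=\infty$ gives $D_2^W=\mathbb E\tau^2/2$, and hence the lower bound. The upper bound is the martingale form of the inequality of Pichorides (1972). It follows from optional stopping for $W_1^4-6W_1^2W_2^2+W_2^4$ and Cauchy–Schwarz.

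## 4. Equilibrium Characterization

Best responses need not be unique for general policies, so we use the strong form of the SE.

**Definition 6.** Let $BR(\eta_1)$ be the set of minimizers of $J_2(\eta_1,\cdot)$. A pair $(\eta_1^*,\eta_2^*)$ is an SE if $\eta_2^*\in BR(\eta_1^*)$ and $J_1(\eta_1^*,\eta_2^*)\le J_1(\eta_1,\eta_2)$ for all $\eta_1$ and all $\eta_2\in BR(\eta_1)$.

We begin with *timing policies*, which may use the seed and all past actions, but not the states. Following Dokme et al. (2024), let $K_i=2(\alpha_{-i}-\alpha\alpha_i)/c_i$. We need four further definitions.

- $\phi$ is the convex piecewise linear function on $[0,\infty)$ interpolating $\phi((n-1)/2)=1/n$ for $n=1,2,\dots$.
- $n(K)$ is the least $n\ge1$ with $Kn(n+1)\ge2$, and $n(K)=\infty$ for $K\le0$. For $K>0$, the function $KA+\phi(A)$ is minimized at $A=(n(K)-1)/2$.
- $w=\min_A[K_2A+\phi(A)]$ if $K_2>0$, and $w=0$ otherwise.
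- $\bar A$ is $w/K_2$ if $K_2>0$, is $\infty$ if $K_2=0$, and is the root of $\phi(A)=-K_2A$ if $K_2<0$.

**Theorem 7.** Restrict both players to timing policies. If $K_1\le0$ and $K_2\le0$, never sampling is an SE. Otherwise there is an SE with average age and sampling rates

$$A^*=\min\Big\{\frac{n(K_1+K_2)-1}{2},\ \bar A\Big\},\qquad r_2^*=w-K_2A^*,\qquad r_1^*=\phi(A^*)-r_2^*.$$

Its costs are $J_1=c_1(K_1A^*+r_1^*)$ and $J_2=c_2w$.

**Proof:** The actions are independent of the walks. The two estimators therefore coincide, and $P_i$'s expected cost in a slot of age $\Delta$ is $c_i(K_i\Delta+u_i)$. If $K_1,K_2\le0$, never sampling minimizes both costs. Assume now that this is not the case.

Force a sample in slot $T+1$. Let $A,r_1,r_2$ be the expected average age and sampling rates over the $T+1$ slots. A cycle of length $n$ has average age $(n-1)/2$ and at least $1/n$ samples per slot. Jensen's inequality gives $r_1+r_2\ge\phi(A)$.

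The follower secures $J_2\le c_2w$ by sampling with period $n(K_2)$, that is, never when $K_2\le0$. Every best response thus satisfies $K_2A+r_2\le w+o(1)$. Consequently,

$$J_1/c_1\ge\inf_{A\ge0,\ K_2A\le w}\big[K_1A+(\phi(A)+K_2A-w)^+\big].$$

On $[0,\bar A]$, the objective is the convex function $(K_1+K_2)A+\phi(A)-w$. Beyond $\bar A$, it is infeasible if $K_2>0$ and increasing if $K_2<0<K_1$. So $A^*$ attains the infimum.

Both rates $r_i^*$ are nonnegative. Choose a deterministic schedule with two adjacent cycle lengths, average age $A^*$ and sampling rate $\phi(A^*)$. Divide its samples between the players at rates $r_1^*$ and $r_2^*$. After any departure by the follower, the leader never samples if $K_2>0$, and always samples if $K_2\le0$.

In either case, the follower pays at least $c_2(wk-1)$ over the $k$ slots after a departure. Its total cost over $T$ slots is thus at least $c_2wT-o(T)$, uniformly in the departure time. Following the schedule is therefore a best response. ∎

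We now allow all policies. Define

$$v_N=\max_{\tau_1\le N}\min_{\tau_2}j_2(\tau_1,\tau_2),\qquad V_N=\min\{z_1:\ z\in\mathcal F_N,\ z_2\le v_N\}.\tag{6}$$

The sequence $v_N$ starts at $0$, is nondecreasing, and is at most $c_2$. The sequence $V_N$ starts at $c_1$ and is nonincreasing. Denote their limits by $v$ and $V$. The first of the next three lemmas shows that even a leader with unbounded silences cannot hold the follower's cost above $v$.

**Lemma 8.** For $N\ge2$, the follower has a rule $\tau_2\le N$ such that $j_2\le v_N+CN^{-1/3}$ against every leader rule. Consequently, $v-v_N\le CN^{-1/3}$, and $\inf_{\eta_2}J_2(\eta_1,\eta_2)\le v$ for every $\eta_1$.

**Proof:** For rules $\tau_1,\tau_2\le N$ and $\theta\in[0,c_2]$, consider the zero-sum game in which the leader maximizes

$$F_\theta=D_1-\alpha D_2+c_2\mathbb P(\tau_2\le\tau_1,\ \tau_2<N)+\theta\,\mathbb P(\tau=N)-v_NL.$$

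As functions of the mixing weights of $\tau_i$, the quantity $s_i(n)$ is linear and $d_i(n)$ is continuous and concave. So $F_\theta$ is concave–convex and has a saddle point. Call its value $g(\theta)$. The definition of $v_N$ gives $g(0)\le0$.

We claim that every saddle point satisfies

$$\mathbb P(\tau=N)\le CN^{-1/3}.\tag{7}$$

The reason resembles the no-trade theorem of Milgrom and Stokey (1982): the two players can rarely both expect to gain from one more silent slot.

Write $s_i,d_i,m_i$ for the values at age $N-1$, and assume $\mathbb P(\tau=N)=s_1s_2>0$. Put $a=\alpha d_2/s_2+v_N-\theta$. The part of $F_\theta$ affected by the decisions at age $N-1$ is

$$s_2(d_1-as_1)+c_2\,\mathbb P(\tau_1\ge N-1)\,\mathbb P(\tau_2=N-1).$$

The follower does not gain by switching to $\tau_2\wedge(N-1)$. Hence $d_1-as_1\le c_2$. With $Z=(X_1(N-1)-m_1)^2-a$, this reads $\mathbb E[Z;\tau_1=N]\le c_2$.

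Now let the leader additionally sample at age $N-1$, with probability $\varepsilon$, on the event $\{\tau_1=N,Z<0\}$. The derivative of $F_\theta$ at $\varepsilon=0$ is $-s_2\mathbb E[Z;\tau_1=N,Z<0]$. Under the Bayes estimator the change in $m_1$ has no first-order effect, because $m_1$ minimizes a quadratic and $s_1>0$. Optimality of $\tau_1$ forces $Z\ge0$ almost surely on $\{\tau_1=N\}$.

The event $0\le Z\le y$ confines $X_1(N-1)$ to two intervals of length at most $\sqrt y$. Markov's inequality and (1) give

$$s_1\le C(\sqrt y+1)/\sqrt N+c_2/y.$$

Taking $y=N^{1/3}$ proves (7).

The function $g$ is 1-Lipschitz. Let $\tau_2$ be optimal at $\theta$, and let $\tau_1'$ be optimal at $\theta'>\theta$. Then

$$g(\theta')-g(\theta)\le(\theta'-\theta)\,\mathbb P(\tau_1'=N)\,\mathbb P(\tau_2=N).$$

As $\theta'\downarrow\theta$, every limit point of $\tau_1'$ forms a saddle point with $\tau_2$. By (7), $g'\le CN^{-1/3}$ almost everywhere, so $g(c_2)\le CN^{-1/3}$.

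For $\tau_2\le N$ and any $\tau_1$, we have $F_{c_2}(\tau_1\wedge N,\tau_2)=G_2-v_NL$. Since $L\ge1$, the follower's optimal rule at $\theta=c_2$ has the stated property. In particular, $v_M\le v_N+CN^{-1/3}$ for all $M$.

Finally, let the follower use this rule in every cycle, with fresh randomization. Cycle lengths and costs are then bounded, and Lemma 1 gives $J_2\le v_N+CN^{-1/3}$. Let $N\to\infty$. ∎

**Lemma 9.** There are $z^0\in\mathcal F_2$ and $\gamma>0$ with $z_2^0\le v_N-\gamma$ for all $N\ge2$. If $V>-\infty$ and $\Lambda=(z_1^0-V)/\gamma$, then

$$z_1\ge V_N-\Lambda(z_2-v_N)^+\qquad(z\in\mathcal F_N,\ N\ge2),\tag{8}$$

and every policy pair satisfies $J_1\ge V-\Lambda(J_2-v)^+$ whenever $J_2<\infty$.

**Proof:** Let the follower stay silent. Let the leader sample at age 1 if $X_1(1)\ne0$, and at age 2 otherwise. Call the resulting point $z^0$. Here $D_1=0<D_2$, so $z_2^0<0\le v_N$ when $\alpha>0$. When $\alpha=0$ we have $z_2^0=0$, and the rule $\tau_1\equiv2$ shows that $v_N\ge\min\{c_2,2\alpha_1\}/2$.

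For $z\in\mathcal F_N$, put $\delta=(z_2-v_N)^+$. The point $(\gamma z+\delta z^0)/(\gamma+\delta)$ is feasible in (6). Hence $z_1\ge V_N-\delta(z_1^0-V_N)/\gamma$, which implies (8). For the last claim, apply (8) to the point (2) and let $T\to\infty$. ∎

It remains to enforce a solution of (6). Let $z$ be a boundary point of $\mathcal F_N$ with $z_2\le v_N$. Since $\mathcal F_N$ is the convex hull of a compact planar set, we can write $z=\beta j(\pi^a)+(1-\beta)j(\pi^b)$ with $\beta\in[0,1]$.

A cycle in which one of these two pairs is prescribed receives the public score

$$\hat G_i=\Psi_{-i}(m_{-i})-\alpha\Psi_i(m_i)+c_i\mathbf 1\{\tau_i=\tau\},$$

where $m_1,m_2$ belong to the prescribed pair.

Consider a block of $H$ slots that begins just after a sample. At the start of each cycle, let $t$ be the elapsed time in the block, and let $\Sigma$ be the sum of the block's scores so far. The first applicable instruction is followed.

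1. If $H-t<N$, the leader samples in every remaining slot.
2. If $\|\Sigma-tz\|>H^{2/3}$ now or at an earlier cycle start in the block, the leader uses a rule attaining $v_N$.
3. Otherwise $\pi^a$ is prescribed if the time spent under it is at most $\beta t$, and $\pi^b$ is prescribed if not. The leader uses its prescribed rule.

Rules use fresh randomization, and every block ends with a sample. The follower is *obedient* if it uses its prescribed rule in case 3 and is silent otherwise.

**Lemma 10.** Condition on any public history at the start of the block. Let $\Gamma_i$ be the expected block costs, and let $\rho$ be the expected number of slots outside case 3. With $\varepsilon_H=CN^{10}H^{2/3}$, every follower policy satisfies

$$\Gamma_1\le Hz_1+CN^2\rho+\varepsilon_H,\qquad\Gamma_2\ge Hz_2+(v_N-z_2)\rho-\varepsilon_H.\tag{9}$$

For an obedient follower, $\|\Gamma-Hz\|\le\varepsilon_H$.

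**Proof:** Costs per slot and $\|z\|$ are at most $CN^2$ in size, and scores are at most $CN^4$.

In case 3 the leader follows its prescribed rule. Lemmas 1 and 2 then give $\mathbb E\Psi_1=D_1$ and $\mathbb E\Psi_2\ge D_2$, with equality under obedience. Hence $\mathbb E\hat G_1\ge G_1$ and $\mathbb E\hat G_2\le G_2$, again with equality under obedience.

Case 3 occupies an initial part of the block, of length $\sigma$ say. At its end, $\|\Sigma-\sigma z\|\le H^{2/3}+CN^4$. Every cycle in case 2 has $G_2\ge v_NL$, and case 1 lasts fewer than $N$ slots. Summing over cycles, with $\rho=H-\mathbb E\sigma$, gives (9).

Under obedience, the vectors $\hat G-\tau j(\pi)$ in case 3 are martingale differences, and there are at most $H$ of them. The time spent under $\pi^a$ stays within $N$ of $\beta t$. Doob's inequality therefore gives $\mathbb E\max\|\Sigma-tz\|^2\le CN^8H$, the maximum being over cycle ends up to $\sigma$.

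Case 2 is thus reached with probability at most $CN^8H^{-1/3}$, and $\rho\le CN^8H^{2/3}$. The scores are now unbiased, and the slots outside case 3 contribute at most $CN^2\rho$ to $\|\Gamma-Hz\|$. The last claim follows. ∎

We can now state the main result. Let $\chi=\max\{\alpha_1/\alpha_2,\alpha_2/\alpha_1\}$.

**Theorem 11.** Allow all causal policies, with either estimator.

**(a)** An SE exists, and the leader's cost in every SE is $V=\lim_NV_N\in[-\infty,c_1]$.

**(b)** For every real $V'>V$, the leader has a policy that admits a best response and gives $J_1\le V'$ against every best response.

**(c)** If $\alpha\le1$, then $V\ge-\alpha c_2$. If $\alpha>1$, then $V=-\infty$ when $\chi<\alpha\varrho$, and $V$ is finite when $\chi>\alpha\varrho$.

**(d)** If $\alpha<1$ or $\chi>\alpha\varrho$, then $0\le V_N-V\le C/\sqrt{\log N}$ for all $N\ge2$.

**Proof:** *(a)* By Lemma 8, every best response has $J_2\le v$. By Lemma 9, it then gives $J_1\ge V$.

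Play consecutive blocks of lengths $H=1,2,\dots$. In block $H$, take $N=\lfloor H^{1/40}\rfloor$ and let $z$ be a minimizer in (6), which is a boundary point of $\mathcal F_N$. Then $\varepsilon_H=o(H)$, and a block left unfinished at time $T$ costs $O(N^2H)=o(T)$.

Call the leader's policy $\eta_1^*$ and the obedient policy $\eta_2^*$. Lemma 10 gives $J_1^T(\eta_1^*,\eta_2^*)\to V$. For every $\eta_2$, it also gives

$$J_2^T(\eta_1^*,\eta_2)\ge J_2^T(\eta_1^*,\eta_2^*)-o(1).$$

Hence $(\eta_1^*,\eta_2^*)$ is an SE.

*(b)* Choose $N\ge2$ with $V_N<V'$. Mix a minimizer with a small amount of $z^0$, then decrease the first coordinate until the boundary of $\mathcal F_N$ is reached. The resulting point has $z_1<V'$ and $z_2<v_N$.

Use this $N$ and $z$ in all blocks. Summing (9) gives numbers $\rho_T\ge0$ with

$$J_1^T\le z_1+CN^2\rho_T+o(1),\qquad J_2^T\ge z_2+(v_N-z_2)\rho_T-o(1).$$

Obedience achieves $J_2=z_2$ and is therefore a best response. Every best response must have $\rho_T\to0$, and so $J_1\le z_1$.

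*(d)* We first show that, for one fixed choice of $G_*\in\{G_1,G_2,G_1+G_2\}$, every pair of finite horizon satisfies

$$G_*\ge C^{-1}\mathbb E\tau^2-CL.\tag{10}$$

If $\alpha<1$, this follows from $G_1+G_2\ge(1-\alpha)D_1$ and Lemma 3.

Suppose instead that $\alpha_2>\alpha\varrho\alpha_1$. Cut the pair by Lemma 4, and put $B=2^{6\kappa}$. By Lemma 5, compare each piece having $M_l>B^2$ with a Brownian pair. The total error of these comparisons is at most

$$CB^{-1/2}\sum_{l\ge1}\beta_lM_l^2\le C2^{-\kappa}\mathbb E\tau^2.\tag{11}$$

Each remaining piece has $D_1\le B^4L$. Therefore

$$D_1\le\varrho(\alpha_1/\alpha_2)D_2+C\kappa^{-1/2}\mathbb E\tau^2+B^4L.$$

Insert this in $G_1\ge D_2-\alpha D_1$, use Lemma 3, and fix a large $\kappa$. This gives (10) for $G_1$. If $\alpha_1>\alpha\varrho\alpha_2$, the same argument gives (10) for $G_2$.

Now let $z$ attain $V_M$. Write $z=\sum_kb_kG(\pi_k)$ with $b_k\ge0$ and $\sum_kb_kL(\pi_k)=1$. Since $z_1\le c_1$ and $z_2\le c_2$, inequality (10) gives $\sum_kb_k\mathbb E_{\pi_k}\tau^2\le C$. By Lemma 3, $\|z\|\le C$ uniformly in $M$. Thus $V$ is finite.

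Let $\kappa$ be arbitrary again, with $B=2^{6\kappa}$ and $N=B^2$. Cut each $\pi_k$ by Lemma 4. By Lemma 5, replace every piece with $M_l>N$ by a pair of horizon $N$, and multiply its weight by $(M_l/N)^2$. The change in the errors is bounded by (11). So is the change in $L,R_1,R_2$, because the piece contributes at most $\beta_lM_l^2/N$ to each of them, both before and after replacement.

The new combination has total length within $C\kappa^{-1/2}$ of $1$ and cost vector within $C\kappa^{-1/2}$ of $z$. For large $\kappa$, normalizing gives $z'\in\mathcal F_N$ with $\|z'-z\|\le C\kappa^{-1/2}$. By (8) and Lemma 8,

$$V_N\le V_M+C\kappa^{-1/2}+\Lambda(v-v_N)\le V_M+C\kappa^{-1/2}.$$

Let $M\to\infty$. Since $N=2^{12\kappa}$ and $V_N$ is monotone, (d) follows.

*(c)* If $\alpha\le1$, then

$$G_1+\alpha G_2=(1-\alpha^2)D_2+c_1R_1+\alpha c_2R_2\ge0,$$

so $V\ge-\alpha v\ge-\alpha c_2$. Finiteness for $\chi>\alpha\varrho$ was proved in (d).

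Let $\alpha>1$ and $\chi<\alpha\varrho$. Over Brownian pairs, the slopes of the nonzero vectors $(2\alpha_1D_1^W,2\alpha_2D_2^W)$ have infimum $\alpha_2/(\alpha_1\varrho)<\alpha$ and supremum $\alpha_2\varrho/\alpha_1>1/\alpha$. Some convex combination of two of them therefore has slope in $(1/\alpha,\alpha)$.

Transfer both pairs to horizon $N=B^2$ by Lemma 5. For large $B$, the combination has $G_1,G_2\le-N^2/C$ and $L\le N$. The corresponding point of $\mathcal F_N$ is feasible in (6), so $V_N\le-N/C$. ∎

The constructed policies use only the current own state, the public history and fresh coin flips. They are thus admissible under the information structure of Dokme et al. (2024).

**Corollary 12.** For the hold estimator with $\alpha_1,\alpha_2\le1/3$, the prescribed rules in the SE of Theorem 11 can be taken to be deterministic threshold rules. Each has the form $\min\{n:|X_i(n)|\ge\theta_n\}$ or $\min\{n:|X_i(n)|\le\theta_n\}$, with $\theta_n\in[-\infty,\infty]$.

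**Proof:** Here $G$ and $L$ are bilinear in the mixing weights, so $\mathcal F_N$ is a polygon. It suffices to realize each vertex $z$. Choose a linear functional $\ell$ minimized over $\mathcal F_N$ only at $z$. The pairs realizing $z$ are exactly the minimizers of $\ell(G)-\ell(z)L$.

Take such a pair and fix the rule of $P_{-i}$. Then $P_i$ faces a finite-horizon stopping problem. Its running cost is $b\,s_{-i}(n)x^2+b_n$ for constants $b,b_n$, and its stopping cost depends only on $n$.

We use the standard monotonicity induction for remote estimation (cf. Lipsa and Martins, 2011). One-step averaging preserves even functions $f$ that are monotone in $|x|$. This is clear away from the origin, and at the origin

$$\mathbb Ef(1+w_i)-\mathbb Ef(w_i)=\alpha_i(f(2)-f(1))+(1-3\alpha_i)(f(1)-f(0)).$$

By backward induction, the continuation cost is monotone in $|x|$, in the direction given by the sign of $b$. A threshold rule is therefore optimal. Replace the two players' rules in turn. ∎

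Call the outcome in which the follower always samples and the leader never does *free riding*. Corollary 8 of Dokme et al. (2024) finds it to be the SE whenever $K_1>0$ and $K_2>1$. Over all policies, the condition changes.

**Corollary 13.** Consider the hold estimator with $\alpha>0$ and $\alpha_1,\alpha_2\le1/3$. Put $q_i=2\alpha_i$. Free riding is an SE outcome if and only if $c_2\le q_1(1-\alpha)$ and, with $\lambda_0=\alpha q_1/(q_1-c_2)$,

$$q_1c_1\ge\max\big\{q_1\lambda_0c_2,\ \ (1-q_2)\lambda_0c_2,\ \ \lambda_0c_2-(1-\alpha\lambda_0)q_2(1-q_1)\big\}.\tag{12}$$

**Proof:** Define

$$\Phi_\lambda(a,b)=c_1(1-a)-\lambda c_2b+(\lambda-\alpha)(a-1+q_1)^+b+(1-\alpha\lambda)(b-1+q_2)^+a.$$

Condition (12) says that $\Phi_{\lambda_0}\ge0$ at the three points $(0,1)$, $(1-q_1,1-q_2)$ and $(1-q_1,1)$.

*Necessity.* An SE with costs $(0,c_2)$ forces $V=0$ and $v=c_2$. Let the follower sample at age 1 if $X_2(1)=0$, and at age 2 otherwise. Against every leader rule,

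$$G_2-c_2L\le q_2\big(q_1(1-\alpha)^+-c_2\big),\qquad L\le2.$$

Thus $v=c_2$ requires $c_2\le q_1(1-\alpha)$.

By (8), every point of the convex set $\bigcup_N\mathcal F_N$ with $z_2\le c_2$ has $z_1\ge0$. The point $z^0$ is strictly feasible. Lagrange duality gives $\lambda\ge0$ such that $G_1+\lambda(G_2-c_2L)\ge0$ for all pairs of finite horizon.

At age 1, let each player be silent either never, or only when its displacement is zero, or always. At age 2, let the follower alone sample. For these pairs the last expression equals $\Phi_\lambda(a,b)$, on the grid $\{0,1-q_1,1\}\times\{0,1-q_2,1\}$. The point $(1,1-q_2)$ gives $\lambda\ge\lambda_0$. At the three points above, $\Phi_\lambda$ decreases in $\lambda$, so (12) holds.

*Sufficiency.* The assumptions give $\alpha\le\lambda_0\le1$ and $\Phi_{\lambda_0}\ge0$ at all nine grid points. The function is affine in each variable on each grid rectangle, so it is nonnegative on $[0,1]^2$.

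Take any pair and condition on $\tau\ge n$. Let $a$ and $b$ be the two silence probabilities at age $n$. Since $\alpha_i\le1/3$, the conditional probability that $X_i(n)\ne0$ is at least $q_i$. The conditional contribution of age $n$ to $G_1+\lambda_0(G_2-c_2L)$ is therefore at least $\Phi_{\lambda_0}(a,b)\ge0$. Hence $V\ge0$.

Let the leader stay silent until the follower first fails to sample. The leader then samples once, and afterwards samples unless $|X_1(n)|=n$. In this last phase, a silent slot costs the follower at least $q_1(1-\alpha)$ in expectation at age 1, and at least $\alpha_1(1-\alpha)n^2$ at age $n\ge2$. Both amounts are at least $c_2$. Always sampling is thus a best response, and it gives $J_1=0$. ∎

## 5. Numerical Results

The table evaluates Theorem 7 on the four examples of Dokme et al. (2024), with $c_1=1$.

| $(K_1,K_2)$ | $J_1$, constant probabilities | $J_1$, timing policies | $A^*$ | $(r_1^*,r_2^*)$ |
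|---|---|---|---|---|
| $(1,\,1.25)$ | $0$ | $0$ | $0$ | $(0,\,1)$ |
| $(1,\,0.1)$ | $1$ | $0.6$ | $0$ | $(0.6,\,0.4)$ |
| $(-0.5,\,1.25)$ | $0$ | $-0.125$ | $0.5$ | $(0.125,\,0.375)$ |
| $(-2,\,1.25)$ | $\approx-0.394$ | $-1.2$ | $0.8$ | $(0.4,\,0)$ |

In the second and third rows the players share the sampling, whereas only one of them samples under constant probabilities.

To see the effect of state dependence, take the hold estimator with $\alpha_1=\alpha_2=1/4$, $\alpha=1/2$ and $c_2=0.2$. Then $K_1>0$ and $K_2=1.25$, so both restricted games give free riding for every $c_1$. By Corollary 13, free riding is an SE outcome of the unrestricted game exactly when $c_1\ge1/6$.

## 6. Discussion and Conclusion

With timing policies, the leader chooses the average age that is best for the combined weight $K_1+K_2$, subject to the cap $\bar A$. It passes to the follower as much sampling as the follower's security level allows. With arbitrary policies, it alternates between two pairs of stopping rules in each block and checks obedience through a quartic function of the revealed displacements.

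State dependence also enlarges the region where the leader's cost is $-\infty$. With constant probabilities, this requires $\alpha>1$ and $\chi\le\alpha$. Over all policies the boundary moves to $\chi=\alpha\varrho$. By (5), this is a factor between about $9.9$ and $34$ for the hold estimator.

Some questions remain open. We have no closed form for $V$ in general, and we do not claim that the programs (6) can be solved efficiently. We have not determined $\varrho$ exactly, or whether $V$ is finite when $\alpha>1$ and $\chi=\alpha\varrho$. For $\alpha=1$ and $\chi\le\varrho$, we prove convergence of $V_N$ without a rate.
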